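# Variable Selection with a Misspecified Link: Among Smooth Symmetric Links, Only the Probit Resists Gaussian Noise Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks whether the selection consistency of the hierarchical skinny Gibbs posterior survives a misspecified link. The number of relevant covariates is fixed, and the irrelevant covariates are Gaussian. For the probit link with prior inclusion probability $O(1/p)$, the expected posterior odds of all overfitted models are bounded by a constant, for every sample size and all values of the responses and relevant covariates. With independent Gaussian covariates, fixed coefficients, inclusion probability of order $1/p$ and $\log p=o(n)$, the probit posterior is strongly consistent under every strictly increasing true link, with no bound on the model size. In the same setting, once $p$ exceeds a power of $n$, every other smooth symmetric link selects noise under some arbitrarily small perturbation of that link. The t-links and the logit link also do so on probit data. Finally, in an example with one bounded relevant covariate, the t-link prefers a noise covariate by a Bayes factor exponential in $n$.

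KEYWORDS AND PHRASES: Binary regression, Link misspecification, Probit link, Selection consistency, Skinny Gibbs, t-link.

## 1. INTRODUCTION

Every binary regression requires a link function, and the right one is rarely known. Heavy-tailed links are often recommended as the cautious choice, because they limit the influence of poorly fitted observations [10]. In variable selection there is a second requirement. When the link is wrong, the procedure should still reject covariates that have nothing to do with the response.

Odoom and Wang [12] combine the Student t-link with a hierarchical spike-and-slab prior and the skinny Gibbs sampler, developed earlier for the logit [11] and probit [14] links. Their consistency theorems assume a correct link. Their simulations also fit t-links to probit data with Gaussian covariates, and they propose extending the theory to more general links. We determine which smooth symmetric links allow the assumption of a correct link to be dropped.

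Recent high-dimensional results [7, 8] permit growing sparsity and weak signals, but concern correctly specified models with concave log-likelihoods. The probit result in [8] also excludes Gaussian designs. Under misspecification, [15] compares fixed pairs of models, including probit models, and finds an asymptotically negligible effect on false positives. An information criterion that is consistent over polynomially many misspecified candidates is given in [4], and [6] shows that misspecification can make Bayesian linear regression inconsistent. These works do not characterize the links that tolerate misspecification.

Our contributions are threefold. All concern a fixed number of relevant covariates and Gaussian noise covariates.

1. For the probit link we prove a finite-sample bound on false selection that assumes nothing about the responses or the relevant covariates. With independent Gaussian covariates and fixed coefficients, it yields strong consistency under every strictly increasing true link, for inclusion probability of order $1/p$ and $\log p=o(n)$.
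2. No other smooth symmetric link has either property.
3. For the usual alternatives, a stronger prior does not give a general remedy. We construct regressions that defeat any given polynomial penalty under the logit link, and every subexponential penalty under a t-link.

The mechanism is simple. Averaging over a Gaussian noise covariate convolves the link with a normal distribution. Given many such covariates, the posterior can use them to change its link, and it does so when smoothing improves the fit. For the probit, smoothing only rescales the coefficients, so there is nothing to gain.

Several ingredients are classical. Omitted Gaussian variables rescale a probit model [19], and a wrong link preserves the coefficient direction under a Gaussian design [9]. The gap between score variance and curvature is due to [18], and [3] interprets it as neglected heterogeneity. A related redundancy is known for the information matrix test in probit models [13]. Conditioning on the responses and averaging over null covariates is the model-X viewpoint [2], used in [5] to construct statistics with bounded null expectation. Here we show that the ordinary probit Bayes factor already has bounded null expectation, and that this characterizes the link.

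Section 2 describes the posterior. Section 3 states the main results, Section 4 treats the t-links and the logit link, and Section 5 discusses limitations. The theorems are proved in Appendix A.

## 2. METHODOLOGY

We observe $y_i\in\{-1,1\}$ and $x_i\in\mathbb R^p$ for $i=1,\dots,n$. The working link $\Psi$ is a distribution function with an even density $\psi$. The likelihood of a model $k\subseteq[p]$ is
$$L_k(\beta_k)=\prod_{i=1}^n\Psi(y_i\,x_{i,k}'\beta_k).$$
We call $\Psi$ *a probit link* if $\Psi(u)=\Phi(u/\sigma)$ for some $\sigma>0$. Columns are used as given, without standardization by sample moments.

### 2.1 Variable Selection with the Skinny Posterior

The prior of [12] includes each covariate with probability $q$. It has spike variance $\tau_0^2$ and a common slab variance $\tau_1^2\sim\mathcal{IG}(r,s)$, with $r,s>0$ fixed. With the latent variables integrated out, the target of the skinny sampler [12, (2.9)] is
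$$\pi(k,\beta,\tau_1^2\mid y,X)\propto L_k(\beta_k)\Big[\frac{q\tau_0}{(1-q)\tau_1}\Big]^{|k|}\exp\Big\{-\frac{\|\beta_k\|^2}{2\tau_1^2}-\frac{n-1+\tau_0^{-2}}{2}\|\beta_{k^c}\|^2\Big\}\pi(\tau_1^2).\tag{2.1}$$

Let $t$ be the set of relevant covariates, of fixed size $d$ with $1\le d<p$. The others are called noise covariates. Models may be restricted to $|k|\le m_n$, where $m_n\ge d+1$. The choice $m_n=p$ means no restriction. We write
$$PR(k,t)=\frac{\pi(k\mid y,X)}{\pi(t\mid y,X)}.$$
The posterior is *strongly consistent* if $\pi(t\mid y,X)\to1$ in probability. It *selects noise* if $\pi(k\not\subseteq t\mid y,X)\to1$ in probability.

### 2.2 The True Link

Our main example of a data-generating model is
$$P(y_i=1\mid x_i)=G(x_{i,t}'\beta_0),\tag{2.2}$$
with independent, identically distributed observations. Here $G:\mathbb R\to(0,1)$ is strictly increasing and $\beta_0\in\mathbb R^d$ has no zero coordinate. Neither depends on $n$. The true link $G$ may be asymmetric, and it may incorporate random label flips.

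## 3. THEORETICAL PROPERTIES

Put $\ell=-\log\Psi$, $h=-\ell'=\psi/\Psi$ and $v_i=y_ix_{i,t}$. Each result specifies which of the following conditions it uses.

**Condition (C1)** (Working link). The density $\psi$ is even, positive and continuously differentiable, and $\ell''$ is bounded and uniformly continuous.

This is what we mean by a smooth symmetric link. It covers the probit, the logit and every t-link, for which $\ell''$ is continuous with finite limits at $\pm\infty$. Concavity of the log-likelihood is not required. It fails for t-links, although it is invoked in [12, Section A.2], and we use none of the consistency results stated there.

**Condition (C2)** (Noise covariates). Given $(y,X_t)$, the vectors $x_{i,t^c}$ are independent $N(A'x_{i,t},\Omega)$, where $\|A\|_{\rm op}\le K$ and $K^{-1}I\preceq\Omega\preceq KI$ for a fixed $K$.

Under (2.2), this includes centered Gaussian designs with eigenvalues bounded away from zero and infinity. The noise is called *standard* if $A=0$ and $\Omega=I$.

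**Condition (C3)** (Relevant covariates). The pairs $(y_i,x_{i,t})$ are independent draws from a fixed law, $\mathbb E\|v_1\|^2<\infty$, and $P(v_1'\theta<0)>0$ for every $\theta\ne0$.

The last requirement excludes separation in the population.

**Condition (C4)** (Target of the working model). The risk $\theta\mapsto\mathbb E\,\ell(v_1'\theta)$ has a unique minimizer $\theta^*$, and no coordinate of $\theta^*$ is zero.

This replaces the beta-min condition. We verify it wherever it is needed.

**Lemma 1** (Posterior of the model). *For $|k|\le m_n$, we have $\pi(k\mid y,X)\propto w^{|k|}M_k$, where*
$$w=\frac{q\sqrt{1+(n-1)\tau_0^2}}{1-q},\qquad M_k=\int L_k(\beta_k)\,g_{|k|}(\beta_k)\,d\beta_k,$$
$$g_m(\beta)=\frac{\Gamma(r+m/2)}{\Gamma(r)(2\pi s)^{m/2}}\Big(1+\frac{\|\beta\|^2}{2s}\Big)^{-r-m/2},$$
*and $M_\emptyset=2^{-n}$.*

*Proof of Lemma 1.* Integrating $\beta_{k^c}$ in (2.1) gives the factor $\{2\pi/(n-1+\tau_0^{-2})\}^{(p-|k|)/2}$. The result is proportional to $w^{|k|}L_k(\beta_k)\pi(\tau_1^2)$ times the $N(0,\tau_1^2I)$ density of $\beta_k$. Integrating $\tau_1^2$ gives $g_{|k|}$. □

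We state prior conditions in terms of $w$. Under the usual choice $n\tau_0^2=O(1)$, which we assume whenever we speak of inclusion probabilities, $w$ has the same order as $q$ for $q\le1/2$. Thus $w\asymp1/p$ is the calibration of [12, Section 2.1].

### 3.1 Model Selection Consistency of the Probit Link

**Theorem 1** (Finite-sample control of false selection). *Let $\Psi=\Phi$. Fix any $y\in\{-1,1\}^n$ and any $X_t\in\mathbb R^{n\times d}$, assume (C2), and let $\mathbb E_0$ denote expectation over the noise covariates. There is a constant $C$, depending only on $(d,r,s,K)$, such that for all $n$, $p$, $w$ and $m_n$,*
$$\mathbb E_0\sum_{k\supsetneq t}PR(k,t)\le C\,(e^{2pw}-1).$$
*If $A=0$, then also $\mathbb E_0\,\pi(k\not\subseteq t\mid y,X)\le C(e^{2pw}-1)$.*

The theorem allows any number of wrong labels and arbitrarily large leverage points in $X_t$, provided (C2) holds. With independent covariates, this includes both contamination schemes of [12]. The order $pw$ of the first bound cannot be improved for small $pw$: if $X_t=0$ and $m_n=p$, the left side equals $(1+w)^{p-d}-1$.

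**Theorem 2** (Strong selection consistency). *Let $\Psi=\Phi$ and assume (C2)–(C4), $pw=O(1)$ and $\log(1/w)=o(n)$. Suppose that either $A=0$ or $m_n\log p=o(n)$. Then*
$$\pi(t\mid y,X)\xrightarrow{P}1.$$
*Conditions (C3) and (C4) hold under (2.2), for every $G$, whenever $x_{i,t}$ has a fixed nondegenerate centered Gaussian law.*

For $w\asymp1/p$, the prior conditions reduce to $\log p=o(n)$. No bound on the model size is needed when the noise is independent of the relevant covariates. Otherwise the bound in Condition (C1) of [12] suffices. Both theorems extend to $\Phi(\cdot/\sigma)$ by rescaling the covariates.

### 3.2 Inconsistency of the Other Links

**Theorem 3** (Failure under a small perturbation). *Let $\Psi$ satisfy (C1) and not be a probit link. Let $x_i\sim N(0,I_p)$, and fix $\beta_0$ and $\epsilon_0>0$. There exist $\kappa>1$ and a distribution function $G$ with a positive even density such that $\sup|G-\Psi|\le\epsilon_0$, $G=\Psi$ outside a compact set, and under (2.2) the posterior selects noise whenever*
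$$p\to\infty,\qquad \log p=o(n),\qquad w\,p^{\kappa}/\sqrt n\to\infty.\tag{3.1}$$

The last condition holds if $pw$ is bounded away from zero and $p\ge n^{1/(\kappa-1)}$. The working link has exactly the right tails in this theorem, so heavy tails offer no protection.

**Corollary 1** (Characterization of the probit). *For a link satisfying (C1), the following are equivalent.*

*(a) $\Psi$ is a probit link.*

*(b) With $t=\{1\}$ and one standard noise covariate, $\mathbb E_0(M_{\{1,2\}}/M_{\{1\}})$ is bounded uniformly in $n$, $y$ and $X_t$.*

*(c) With $x_i\sim N(0,I_p)$, $w=1/p$ and $m_n=p$, the posterior is strongly consistent for every model (2.2) and every sequence $p$ with $\log p=o(n)$.*

## 4. EXAMPLES: THE t-LINK AND THE LOGIT LINK

For the common links, the true link need not be specially constructed.

**Theorem 4** (Probit data). *Let $\Psi$ be the logit link or a t-link with any fixed degrees of freedom $\nu\in(0,\infty)$. Let $x_i\sim N(0,I_p)$ and let (2.2) hold with $G=\Phi$. For every $\beta_0$ there is $\kappa>1$ such that the posterior selects noise under (3.1).*

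With $w\asymp1/p$, the two misspecifications therefore have opposite outcomes. Fitting the probit to t-link data is consistent, whereas fitting a t-link to probit data is inconsistent for large enough polynomial $p$. Choosing $\nu$ from a fixed finite list does not help, since each choice fails.

The first design in Table 1 of [12] is of this form, with $\beta_0=(3,1.5,1,0.5)'$. Our proof allows any $\kappa$ with $\kappa H<J$, where $J$ and $H$ are defined in (A.2). For the Cauchy link in that design, a coarse quadrature gives $J/H\approx1.5$, which would put the onset of failure at a power of $n$ close to one. This number is only an illustration, and the theorem says nothing about their sample size $n=100$.

A smaller $w$ might seem a sufficient remedy. The next result shows that it is not a general one.

**Theorem 5** (Stronger penalties). *Let $t=\{1\}$ and $\beta_0=1$, and let the noise be standard. In each case below there are a symmetric four-point law for $x_{i1}$ and a strictly increasing distribution function $G$ for which the claim holds under (2.2).*

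*(i) For a t-link with any fixed $\nu\in(0,\infty)$, there is $c_0>0$ such that $M_{\{1,2\}}\ge e^{c_0n}M_{\{1\}}$ with probability tending to one. The posterior selects noise for every $p\ge2$ if $\log(1/w)=o(n)$.*

*(ii) For the logit link and any given $a>0$, the posterior selects noise if $p\ge n$, $\log p=o(n)$ and $w\ge p^{-a}$.*

*In both examples the probit link satisfies (C3) and (C4), so Theorem 2 applies to it.*

## 5. DISCUSSION

Robustness to outlying observations and robustness to irrelevant covariates lead to different links. The t-link reduces the influence of a bad leverage point, and our results do not prevent such a point from making the probit miss a relevant covariate. Against Gaussian noise covariates, however, the probit is the only smooth symmetric link whose expected Bayes factor is bounded for all data. At the usual prior calibration, consistency of the kind studied in [12] therefore extends to an arbitrary true link for the probit alone.

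The law of the noise matters. For independent standard Cauchy noise covariates, the Cauchy link satisfies (A.7) below with $\sigma_b=1+\|b\|_1$. The proof of Theorem 1 then applies to it with an extra polynomial factor in $m$, which is absorbed by $2^m$.

Our results concern the skinny posterior itself, not the mixing of its sampler or the exact continuous-spike posterior. Growing sparsity, vanishing signals and non-Gaussian noise of finite variance remain to be studied.

## APPENDIX A. PROOFS

### A.1 Background

We write "w.h.p." for "with probability tending to one". Let $\xi_i=y_i(x_{i,t^c}-A'x_{i,t})$. Under (C2), these vectors are independent $N(0,\Omega)$ and independent of $(y,X_t)$.

Pad the coefficients of any model with zeros to obtain $\beta_t\in\mathbb R^d$ and $b\in\mathbb R^{p-d}$. With $\theta=\beta_t+Ab$, its likelihood is
$$L(\theta,b)=\prod_i\Psi(v_i'\theta+\xi_i'b).$$
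Put $\rho_b=(b'\Omega b)^{1/2}$ and
$$R(\theta,\rho)=\mathbb E\,\ell(v_1'\theta+\rho Z),$$
where $Z\sim N(0,1)$ is independent of $v_1$. Under (C1), $h$ is Lipschitz and $0<\ell(u)\le C(1+u^2)$.

The first lemma is a sparse version of the argument of [1].

**Lemma 2.** *Under (C1)–(C3), $R$ is continuous and tends to infinity with $\|(\theta,\rho)\|$. For each $\eta>0$, the following hold w.h.p.*

*(i) Let $\mathcal C\subseteq\mathbb R^{d+1}$ be fixed, closed and nonempty, and let $a_n\log p=o(n)$. Then $L(\theta,b)\le\exp\{-n(\min_{\mathcal C}R-\eta)\}$ for all $(\theta,b)$ with $\|b\|_0\le a_n$ and $(\theta,\rho_b)\in\mathcal C$.*

*(ii) $M_t\ge\exp\{-n(\min_\theta R(\theta,0)+\eta)\}$. For standard noise and a fixed $j\notin t$, $M_{t\cup\{j\}}\ge\exp\{-n(\min R+\eta)\}$.*

*Proof.* By dominated convergence, $R$ and $R_T(\theta,\rho)=\mathbb E\{\ell(v_1'\theta+\rho Z)\wedge T\}$ are continuous. The sets of unit vectors $(\theta,\rho)$ with $P(v_1'\theta+\rho Z<-\epsilon)>\epsilon$ are open and increase as $\epsilon\downarrow0$. By (C3) they cover the sphere, so one of them is the whole sphere. For that $\epsilon$,
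$$R_T(\theta,\rho)\ge\epsilon\,\{T\wedge\ell(-\epsilon\|(\theta,\rho)\|)\}.$$
This proves that $R$ tends to infinity. Using this bound outside a large ball and Dini's theorem inside it, choose $T$ with $R_T\ge\min_{\mathcal C}R-\eta/2$ on $\mathcal C$.

Since $\ell\wedge T=\int_0^T1\{\ell>z\}\,dz$ and $\ell$ is decreasing, the truncated loss is an integral of indicators of half-spaces in $(v_i,\xi_i)$. For a fixed support of size at most $a_n$, these half-spaces have VC dimension at most $d+a_n+1$. For a class of VC dimension $V$, the expected uniform deviation of empirical probabilities is at most $C\sqrt{V/n}$ [17, Theorem 8.3.23]. The bounded differences inequality and a union bound over at most $p^{a_n}$ supports show that the empirical truncated risk is uniformly within $o_P(1)$ of $R_T$. This proves (i).

For (ii), restrict the integral to a small ball around a minimizer. Apply Jensen's inequality to the prior conditioned on that ball, and then the law of large numbers. □

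In particular, under (C1)–(C4), for every $\delta>0$ there is $\eta>0$ such that w.h.p.
$$\sup_{\|\theta-\theta^*\|\ge\delta}L(\theta,0)\le e^{-\eta n}M_t.\tag{A.1}$$
This event depends only on $(y,X_t)$. With $u_i=v_i'\theta^*$, define
$$J=\mathbb E\,h(u_1)^2,\qquad H=\mathbb E\,\ell''(u_1).\tag{A.2}$$

**Lemma 3.** *Assume (C1), (C3), (C4) and standard noise. If $\kappa>0$ satisfies $\kappa H<J$ and (3.1) holds, then $\max_{j\notin t}PR(t\cup\{j\},t)\to\infty$ in probability, and the posterior selects noise.*

*Proof.* Choose $0<J'<J$ and $H'>\max(H,0)$ with $J'^2/(JH')>\kappa$. Let $\mathbf h=(h(u_i))_{i\le n}$ and $e=\mathbf h/\|\mathbf h\|$. Among the signed noise columns $(\xi_{ij})_{i\le n}$, let $\hat\xi$, with index $\hat\jmath$, have the largest inner product with $e$. This inner product is the maximum of $p-d$ independent standard normals, so it equals $(1+o_P(1))\sqrt{2\log p}$.

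Selection does not affect the component of $\hat\xi$ orthogonal to $e$. Adding an independent $N(0,1)$ multiple of $e$ to that component gives a vector $(Z_i)\sim N(0,I_n)$ independent of $(v_i)$. Since $\|\mathbf h\|^2/n\to J$,
$$\hat\xi_i=Z_i+\alpha\,h(u_i),\qquad\alpha=(1+o_P(1))\sqrt{\frac{2\log p}{nJ}}.$$
Thus $\alpha\to0$ and $\sqrt n\,\alpha\to\infty$ in probability.

Let $b$ be the scalar coefficient of column $\hat\jmath$. For $\|\theta-\theta^*\|\le\delta$ and $0\le b\le\delta$, Taylor's theorem gives
$$\log\frac{L(\theta,b)}{L(\theta,0)}=b\sum_ih(v_i'\theta)\hat\xi_i-\frac{b^2}{2}\sum_i\ell''(\tilde u_i)\hat\xi_i^2,\qquad|\tilde u_i-u_i|\le\delta(\|v_i\|+|\hat\xi_i|).$$

The functions $h(v'\theta)Z$ have mean zero and are Lipschitz in $\theta$ with a square-integrable Lipschitz constant. Over a bounded parameter set, such a class is Donsker [16, Example 19.7]. Hence $\sum_ih(v_i'\theta)Z_i=O_P(\sqrt n)=o_P(n\alpha)$ uniformly on the ball. Also,
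$$\sum_ih(v_i'\theta)h(u_i)\ge\sum_ih(u_i)^2-C\delta\sum_i\|v_i\|h(u_i).$$
For small $\delta$, the first sum in the expansion is therefore at least $n\alpha J'$ w.h.p.

Let $\varpi$ be the bounded modulus of continuity of $\ell''$, and let $Y_i=|Z_i|+h(u_i)$. When $|\alpha|\le1$, the second sum is at most
$$\sum_i\ell''(u_i)\hat\xi_i^2+\sum_i\varpi\{\delta(\|v_i\|+Y_i)\}\,Y_i^2.$$
After division by $n$, the first term tends to $H$. The second tends to an expectation that vanishes as $\delta\downarrow0$, because $\mathbb EY_1^2<\infty$. So for a small fixed $\delta$, w.h.p. and uniformly in these $\theta$ and $b$,
$$\log\frac{L(\theta,b)}{L(\theta,0)}\ge\frac{n\alpha^2J'^2}{2H'}-\frac{nH'}{2}(b-b_0)^2,\qquad b_0=\frac{\alpha J'}{H'}.$$

The first term on the right is $(1+o_P(1))\{J'^2/(JH')\}\log p$. Integrate over the ball and over $b\in[b_0,b_0+n^{-1/2}]$. On this region $g_{d+1}(\theta,b)/g_d(\theta)$ is bounded away from zero. By (A.1), the ball carries at least half of $M_t$. Hence $M_{t\cup\{\hat\jmath\}}\ge p^\kappa n^{-1/2}M_t$ w.h.p., which proves the first claim.

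For $k\subsetneq t$, (C4) and (A.1) give $PR(k,t)\le\max(1,w^{-d})e^{-\eta n}$. This tends to zero, since (3.1) implies $w\ge p^{-\kappa}$ eventually. The second claim follows. □

**Lemma 4.** *Assume (C1) and (2.2), with $x_{i,t}\sim N(0,\Sigma)$ and $\Sigma$ positive definite. Put $B^2=\beta_0'\Sigma\beta_0$, $U=x_{1,t}'\beta_0/B$ and $Q(c)=\mathbb E\,\ell(cy_1U)$. Then (C3) holds, and the minimizers of $R(\cdot,0)$ are exactly the vectors $c\beta_0/B$ for which $c$ minimizes $Q$ on $[0,\infty)$. Every such $c$ is positive.*

*Proof.* Condition (C3) follows from $0<G<1$. For $\theta\ne0$, write $x_{1,t}'\theta=cW$ with $c>0$ and $W$ standard normal. The function $f(u)=\ell(-u)-\ell(u)$ is strictly increasing, and
$$R(\theta,0)=\mathbb E\,\ell(-cW)-\mathbb E\{G(BU)f(cW)\}.$$
Since $(U,W)$ is exchangeable,
$$R(\theta,0)-Q(c)=\tfrac12\,\mathbb E\big[\{G(BU)-G(BW)\}\{f(cU)-f(cW)\}\big].$$
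This is positive unless $W=U$ almost surely. Finally, $Q'(0)=-2h(0)\,\mathbb E\{UG(BU)\}<0$. □

Suppose in addition that $G(-u)=1-G(u)$. For $u\neq0$ and $c>0$, define
$$\zeta(u)=-\frac{\psi'(u)}{u\psi(u)},\qquad\Delta_c(u)=G(Bu/c)-\Psi(u),$$
and let $\mu_c$ be the measure on $(0,\infty)$ given by
$$d\mu_c(u)=\frac{2u\,\psi(u)\,\phi(u/c)}{c\,\Psi(u)\{1-\Psi(u)\}}\,du.$$
The variable $u=cy_1U$ has density $(2/c)G(Bu/c)\phi(u/c)$. Pairing $u$ with $-u$ shows that $\mathbb E\{f(u)\,u\,h(u)\}=\int f\Delta_c\,d\mu_c$ for every even $f$ for which the expectation exists. Since $\ell''(u)=h(u)^2+\zeta(u)\,u\,h(u)$, we obtain
$$cQ'(c)=-\int\Delta_c\,d\mu_c,\tag{A.3}$$
$$c^2Q''(c)=\mathbb E\{u^2h(u)^2\}+\int u^2\zeta\,\Delta_c\,d\mu_c,\tag{A.4}$$
and, at the minimizing $c$,
$$J-H=-\int\zeta\,\Delta_c\,d\mu_c.\tag{A.5}$$

### A.2 Proof of Theorem 1

Fix $S\subseteq t^c$ of size $m\ge1$ and a Borel set $\mathcal B\subseteq\mathbb R^m$. Let $M_{t\cup S}(\mathcal B)$ be the marginal likelihood integral restricted to $b\in\mathcal B$. We show that
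$$\mathbb E_0\,M_{t\cup S}(\mathcal B)\le C\,2^mM_t\int_{\mathcal B}g_m(b)\,db.\tag{A.6}$$

The identity $\mathbb E\,\Phi(u+\rho Z)=\Phi(u/\sqrt{1+\rho^2})$ and independence of the rows give
$$\mathbb E_0\,L(\theta,b)=L(\theta/\sigma_b,0),\qquad\sigma_b^2=1+b'\Omega b.\tag{A.7}$$
Apply Tonelli's theorem and substitute $\beta_t=\sigma_b\vartheta-Ab$:
$$\mathbb E_0\,M_{t\cup S}(\mathcal B)=\int L(\vartheta,0)\int_{\mathcal B}\sigma_b^d\,g_{d+m}(\sigma_b\vartheta-Ab,\,b)\,db\,d\vartheta.$$

With $V=2s+\|b\|^2$, the slab density factors as
$$g_{d+m}(\beta_t,b)=g_m(b)\,\frac{\Gamma\{r+(d+m)/2\}}{\Gamma(r+m/2)}\,(\pi V)^{-d/2}\Big(1+\frac{\|\beta_t\|^2}{V}\Big)^{-r-(d+m)/2}.$$
The ratio of gamma functions is at most $C(1+m)^{d/2}\le C2^m$. By (C2), $\sigma_b^2/V$ lies between two positive constants. Moreover,
$$\|\vartheta\|^2\le\frac{2\|\beta_t\|^2+2K^2\|b\|^2}{\sigma_b^2}\le C\Big(1+\frac{\|\beta_t\|^2}{V}\Big).$$
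Dropping $m/2$ from the last exponent in the factorization, we conclude that
$$\sigma_b^d\,g_{d+m}(\sigma_b\vartheta-Ab,\,b)\le C\,2^m\,g_m(b)\,g_d(\vartheta).$$
This proves (A.6). Summing over $S$ gives
$$\mathbb E_0\sum_{k\supsetneq t}PR(k,t)\le C\sum_{m\ge1}\frac{(2pw)^m}{m!}=C(e^{2pw}-1).$$

If $A=0$, the same argument applies with any $t'\subseteq t$ in place of $t$, and with $S$ still ranging over subsets of $t^c$. Now
$$\pi(k\not\subseteq t\mid y,X)\le\frac{\sum_{t'\subseteq t}w^{|t'|}\sum_{\emptyset\ne S\subseteq t^c}w^{|S|}M_{t'\cup S}}{\sum_{t'\subseteq t}w^{|t'|}M_{t'}}.$$
The denominator does not depend on the noise, so taking expectations proves the second bound. □

### A.3 Proof of Theorem 2

For the probit, $\ell$ is strictly convex. By (C3), $R$ is strictly convex, and it is even in $\rho$. Its unique minimizer is therefore $(\theta^*,0)$. Together with Lemma 4, this proves the last assertion of the theorem.

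The prior conditions imply $\log p=o(n)$ and
$$\sum_kw^{|k|-d}\le w^{-d}e^{pw}=e^{o(n)}.\tag{A.8}$$
By Lemma 2, for each $\delta>0$ and each sequence with $a_n\log p=o(n)$, there is $\eta>0$ such that w.h.p.
$$L(\theta,b)\le e^{-\eta n}M_t\quad\text{whenever }\|b\|_0\le a_n\text{ and }\|\theta-\theta^*\|+\rho_b\ge\delta.\tag{A.9}$$

*Overfitted models.* Fix $\delta>0$ and an integer $m_0$. Split the integrals in $\sum_{S\ne\emptyset}PR(t\cup S,t)$ into three parts.

- The part with $|S|>m_0$ has expectation at most $C\sum_{m>m_0}(2pw)^m/m!$, by (A.6).
- The part with $|S|\le m_0$ and $\rho_b<\delta$ has expectation at most $Ce^{2pw}\delta$, also by (A.6). Indeed, the first coordinate of $b$ in $S$ is then smaller than $\delta\sqrt K$ in absolute value, and its marginal density under $g_m$ is the bounded density $g_1$.
- The part with $|S|\le m_0$ and $\rho_b\ge\delta$ is $o_P(1)$, by (A.8) and (A.9).

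Since $pw=O(1)$, the first two expectations can be made arbitrarily small uniformly in $n$. Thus the whole sum is $o_P(1)$.

*Models missing a relevant covariate.* Suppose first that $m_n\log p=o(n)$. If $j\in t\setminus k$, then $\theta_j=(Ab)_j$, so
$$|\theta_j^*|\le\|\theta-\theta^*\|+K^{3/2}\rho_b.$$
By (C4), every parameter of such a model is covered by (A.9) with $a_n=m_n$ and a small fixed $\delta$. Then (A.8) gives $\sum_{k\not\supseteq t}PR(k,t)=o_P(1)$.

Suppose instead that $A=0$. For $k\not\supseteq t$, the vector $\theta/\sigma_b$ has a zero coordinate. Take $\delta=\min_j|\theta_j^*|$. On the event (A.1), identity (A.7) gives $\mathbb E_0M_k\le e^{-\eta n}M_t$ for all such $k$, whatever their size. The conclusion follows from (A.8) and Markov's inequality, applied conditionally on $(y,X_t)$. □

### A.4 Proofs of Theorem 3 and Corollary 1

If $\zeta$ were constant on $(0,\infty)$, then $\psi$ would be a centered normal density. So $1$ and $\zeta$ are linearly independent, and there is a smooth $\chi$ with compact support in $(0,\infty)$ such that
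$$\int\chi\,d\mu_B=0,\qquad\int\zeta\chi\,d\mu_B=-1.$$
Extend $\chi$ to an odd function and put $G=\Psi+\epsilon\chi$. For small $\epsilon>0$, this is a distribution function with a positive even density. It satisfies $G\ge\Psi/2$ and the closeness requirements of the theorem.

Write $Q_\epsilon(c)=2\int\ell(cz)G(Bz)\phi(z)\,dz$. At $\epsilon=0$ the model is correctly specified, so $B$ is the unique minimizer of $Q_0$. By (A.4), $Q_0''(B)>0$.

We have $Q_\epsilon\ge Q_0/2$, and $Q_0(c)\to\infty$ as $c\to\infty$. Also, $Q_\epsilon\to Q_0$ with two derivatives, uniformly on compact sets. Hence, for small $\epsilon$, all minimizers of $Q_\epsilon$ lie in an interval around $B$ on which $Q_\epsilon''>0$. Since $\Delta_B=\epsilon\chi$, (A.3) gives $Q_\epsilon'(B)=0$. Thus $B$ is the unique minimizer, and Lemma 4 gives (C3) and (C4).

By (A.5), $J-H=\epsilon>0$. Choose $\kappa>1$ with $\kappa H<J$ and apply Lemma 3. □

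*Proof of Corollary 1.* Theorems 1 and 2 show that (a) implies (b) and (c). If (a) fails, use the construction above with $d=1$, $w=1/p$ and $p=\lceil n^{1/(\kappa-1)}\rceil+1$. The posterior selects noise, so (c) fails. By Lemma 3, $\sum_{j\notin t}PR(t\cup\{j\},t)\to\infty$ in probability. Under (b) this sum would have bounded expectation, so (b) fails too. □

### A.5 Proof of Theorem 4

For the t-link, $\zeta(u)=(\nu+1)/(\nu+u^2)$. For the logit link, $\zeta(u)=\tanh(u/2)/u$. In both cases $\zeta$ is strictly decreasing and $u^2\zeta(u)$ is increasing on $(0,\infty)$.

Let $c>0$ be any stationary point of $Q$. The logarithm of the ratio of the density of $\Phi(Bu/c)$ to $\psi(u)$ has derivative $u\{\zeta(u)-B^2/c^2\}$. So on $(0,\infty)$ the ratio is either strictly decreasing, or strictly increasing and then strictly decreasing.

Consequently $\Delta_c$ decreases, increases and decreases in turn, with some phases possibly absent. It vanishes at $0$ and at infinity, and by (A.3) it takes both signs. There is therefore $u_0\in(0,\infty)$ with $\Delta_c<0$ on $(0,u_0)$ and $\Delta_c>0$ on $(u_0,\infty)$.

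Using $\int\Delta_c\,d\mu_c=0$, we get
$$\int u^2\zeta\,\Delta_c\,d\mu_c=\int\{u^2\zeta(u)-u_0^2\zeta(u_0)\}\Delta_c\,d\mu_c\ge0.$$
By (A.4), every positive stationary point has $Q''>0$, so there is only one. Lemma 4 now gives (C3) and (C4). At this point, (A.5) gives
$$J-H=\int\{\zeta(u_0)-\zeta(u)\}\Delta_c\,d\mu_c>0.$$
Lemma 3 completes the proof. □

### A.6 Proof of Theorem 5

Let $x_{i1}$ be symmetric, with $|x_{i1}|=1$ with probability $\epsilon$ and $|x_{i1}|=D>1$ otherwise. For $0<\gamma<1/4$, take a symmetric, strictly increasing distribution function $G$ with $G(1)=1/2+\gamma$ and $G(D)=1-\gamma$.

The variable $v_1$ takes both signs and has positive mean. Hence (C3) holds. For the probit and logit links, (C4) also holds, because their risks are strictly convex with negative derivative at zero.

We first study the limiting law at $\gamma=0$, for which
$$R(\theta,0)=\frac\epsilon2\{\ell(\theta)+\ell(-\theta)\}+(1-\epsilon)\,\ell(D\theta).$$
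Let $\theta=\theta_\epsilon$ be any global minimizer, and define $J$ and $H$ there by (A.2). As $\epsilon\downarrow0$, the minimum tends to zero, so $\theta_\epsilon\to\infty$. Stationarity gives
$$(1-\epsilon)D\,h(D\theta)=\frac\epsilon2\{h(-\theta)-h(\theta)\}.$$
It follows that
$$\frac{2H}{\epsilon}=\ell''(\theta)+\ell''(-\theta)+\{h(-\theta)-h(\theta)\}\frac{\ell''(D\theta)}{D\,h(D\theta)},\qquad\frac{2J}{\epsilon}\ge h(-\theta)^2.\tag{A.10}$$

*(i)* For the t-link, as $u\to\infty$,
$$h(-u)\sim\frac{\nu}{u},\qquad h(u)=O(u^{-\nu-1}),\qquad-\frac{\psi'(u)}{\psi(u)}\sim\frac{\nu+1}{u}.$$
Since $\ell''=h\,(h-\psi'/\psi)$, we have $\ell''(-u)\sim-\nu/u^2$ and $\ell''(u)/h(u)\sim(\nu+1)/u$. Thus (A.10) gives
$$\frac{2\theta_\epsilon^2H}{\epsilon}\to-\nu+\frac{\nu(\nu+1)}{D^2}.$$
Fix $D^2>\nu+1$, and then $\epsilon$ so small that $H<0$. Because
$$R(\theta_\epsilon,\rho)=R(\theta_\epsilon,0)+H\rho^2/2+o(\rho^2),$$
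we obtain $\min R<\min_\theta R(\theta,0)$.

This strict inequality persists for small $\gamma>0$. Indeed, the perturbed risk is at least $1-2\gamma$ times the unperturbed risk everywhere, and converges to it pointwise. Lemma 2, with $\mathcal C=\{\rho=0\}$, now gives $c_0>0$ such that w.h.p.
$$M_{\{1,2\}}\ge e^{c_0n}\sup_\theta L(\theta,0)\ge e^{c_0n}\max(M_\emptyset,M_{\{1\}}).$$
If $\log(1/w)=o(n)$, the posterior probabilities of $\emptyset$ and $\{1\}$ therefore tend to zero.

*(ii)* For the logit link, as $u\to\infty$, we have $h(-u)\to1$, $h(u)\to0$, $\ell''(\pm u)\to0$ and $\ell''(u)/h(u)\to1$. By (A.10), $2H/\epsilon\to1/D$ and $\liminf2J/\epsilon\ge1$.

Fix $D>a+1$, and then $\epsilon$ so small that $(a+1)H<J$. The risk has positive second derivative, so its minimizer, and hence $J$ and $H$, vary continuously with $\gamma$. The inequality therefore persists for small $\gamma>0$. Apply Lemma 3 with $\kappa=a+1$, noting that $wp^\kappa/\sqrt n\ge p/\sqrt n\to\infty$. □
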